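# Proximity Algorithms in Banach Spaces: Necessary and Sufficient Conditions for Termination

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hauser proved that the basic proximity algorithm terminates on every bounded convex subset of a real Hilbert space that has contact points in all directions. We determine exactly the real Banach spaces in which this holds for the version that keeps all its points and searches along a normal of their convex hull. The condition is that the norm have zero derivative along weakly null sequences.

If contact points are computed to a fixed relative accuracy, the same version terminates on all bounded convex sets if and only if the weak\* and norm topologies coincide on the dual unit sphere. Neither condition requires smoothness or reflexivity. When points may be discarded freely, a uniform iteration bound exists if and only if the space is uniformly smooth.

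As an application, we characterize the Banach spaces in which the weak Chebyshev greedy algorithm with a fixed parameter $t<1$ always converges.

## Introduction

Distances to convex sets are often measured in norms that do not come from an inner product. Minimax fitting, minimum effort control and sparse approximation in $L_p$ are familiar cases. The set is frequently accessible only through its contact points, that is, by optimizing linear functionals over it. A proximity algorithm alternates between computing a contact point and minimizing the norm over a simpler subset $C_i$. The methods of Gilbert [G2], Barr [B1] and Wolfe [W1] differ in their choice of this subset.

Hauser [H1, Theorem 2.12] showed that in Hilbert space the algorithm terminates for every choice of $C_i$. Its complexity in that setting has since been studied closely; see Gärtner and Jaggi [G1] and Pokutta [P1]. Convergence in uniformly smooth spaces goes back to Donahue, Gurvits, Darken and Sontag [D3] and to Temlyakov [T1]; see also Xu [X1]. Nonsmooth objectives can be handled by changing the algorithm, as in [M1].

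For the related Chebyshev greedy algorithm, Dilworth, Kutzarova and Temlyakov [D2] proved convergence in reflexive spaces with a Fréchet differentiable norm and the Kadec–Klee property. Dereventsov [D1] showed that smoothness alone is not enough. Temlyakov [T2, Chapter 6] asks for a characterization of the spaces in which that algorithm always converges. To our knowledge, no such characterization was available for either algorithm.

We replace the Hilbert space hypothesis of Hauser's theorem by exact conditions. Call $C_i$ *maximal* if it is the convex hull of all points found so far.

1. With maximal $C_i$, Hauser's theorem holds in a Banach space $X$ if and only if the norm has zero derivative along weakly null sequences (Theorem 2.22).
2. Suppose that exact contact points need not exist and are replaced by points of a fixed relative accuracy. With maximal $C_i$, the algorithm terminates on every bounded convex set if and only if the weak\* and norm topologies coincide on the unit sphere of $X^*$ (Theorem 2.21).
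3. In both cases the condition remains sufficient when only an arbitrarily sparse infinite subsequence of the iterates and their contact points is kept (Theorem 2.5).
4. With unrestricted $C_i$, the number of iterations is uniformly bounded if and only if $X$ is uniformly smooth (Theorem 2.8). The sufficiency half of this statement is classical.

Most of the work lies in the necessity parts of 1 and 2, where a nonconvergent run must be built in every space that lacks the condition. The same construction answers Temlyakov's question for each weakness parameter $t<1$ (Theorem 3.2).

Section 1 introduces the two conditions. Section 2 states the algorithm and proves the characterizations. Section 3 treats particular spaces and greedy approximation.

## 1. Preliminaries

Let $X$ be a real Banach space with dual $X^*$ and closed unit balls $B_X$, $B_{X^*}$. Convex and affine hulls are denoted by co and aff. For a nonempty convex set $C$ put

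$$d(C)=\inf_{x\in C}\|x\|,\qquad \sigma(f)=\sup_{y\in C}f(y)\quad(f\in X^*).\tag{1.1}$$

A point attaining the supremum is a *contact point*. We call $C$ *attaining* if it is bounded and convex and has a contact point for every $f$. These are the sets considered in [H1].

A functional $f$ *norms* $x\ne0$ if $\|f\|=1$ and $f(x)=\|x\|$. The space is *smooth* if this functional is always unique. If $P$ is convex and $d(P)>0$, the separation theorem gives an $f$ with $\|f\|=1$ and $f\ge d(P)$ on $P$. We call $f$ a *normal* of $P$. A normal norms every point of least norm in $P$. If $P$ is affine, a normal equals $d(P)$ on all of $P$.

A sequence is *separated* if the distances between its terms have a positive lower bound. We use the following classical facts [M2]:

- The closure of an attaining set is weakly compact (James).
- Weakly compact sets are weakly sequentially compact (Eberlein–Šmulian).
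- Closed convex sets are weakly closed (Mazur).
- The closed convex hull of a weakly compact set is weakly compact (Krein).

The two conditions of interest are as follows. The first is known as the weak\* Kadec property of $X^*$.

**(K)** The weak\* and norm topologies coincide on the unit sphere of $X^*$.

**(S)** If $\|u\|=1$, $\psi_k\in B_{X^*}$, $\psi_k(u)\to1$, and $\zeta_k\to0$ weakly, then $\psi_k(\zeta_k)\to0$.

Condition (S) is a differentiability property of the norm.

**Lemma 1.2.** Condition (S) holds if and only if

$$\frac{\|u+t_k\zeta_k\|-1}{t_k}\to0\tag{1.3}$$

whenever $\|u\|=1$, $\zeta_k\to0$ weakly, and $0<t_k\to0$.

**Proof.** Let $f$ norm $u$ and, for large $k$, let $\psi_k$ norm $u+t_k\zeta_k$. Then $\psi_k(u)\to1$, and the quotient in (1.3) lies between $f(\zeta_k)$ and $\psi_k(\zeta_k)$. Thus (S) implies (1.3).

If (S) fails, we may assume $\psi_k(\zeta_k)\ge c>0$. With $t_k=(1-\psi_k(u))^{1/2}+1/k$, the quotient is at least $c-o(1)$. ⊠

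A failure of (K) can always be seen in a separable subspace.

**Lemma 1.4.** If $X$ fails (K), there are a separable closed subspace $Y$ and a separated sequence in $B_{Y^*}$ that converges weak\* to a functional of norm one.

**Proof.** There are a unit functional $f$ and $c>0$ such that every weak\* neighborhood of $f$ contains a unit functional at distance greater than $c$ from $f$. Choose unit vectors $x_j$ with $f(x_j)\to1$. Inductively choose $\psi_k\in B_{X^*}$ with

$$\|\psi_k-f\|>c,\qquad |(\psi_k-f)(x_j)|<1/k\ \ (j\le k),\qquad \|\psi_k-\psi_l\|>c\ \ (l<k).$$

This is possible because the last two conditions define a weak\* open set containing $f$.

Let $Y$ be the closed span of the $x_j$ and of unit vectors witnessing the inequalities $\|\psi_k-\psi_l\|>c$. The restrictions $\psi_k|_Y$ are separated and have a weak\* convergent subsequence. Its limit agrees with $f$ at every $x_j$, so it has norm one. ⊠

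The next lemma supplies new directions that are invisible to any given finite collection of functionals.

**Lemma 1.5.** Let $(\psi_k)\subset B_{X^*}$ be separated and converge weak\* to $f$. There is a constant $A$ with the following property. Given a finite dimensional subspace $E$, a finite set $\Phi\subset X^*$ and $0<\eta\le1/2$, for every sufficiently large $k$ there are $g\in B_{X^*}$ and $z\in X$ with $\|g-\psi_k\|\le2\eta$ and

$$g=(1-\eta)f\ \text{ on }E,\qquad g(z)=1,\qquad \|z\|\le A,\qquad \phi(z)=0\ \ (\phi\in\Phi\cup\{f\}).\tag{1.6}$$

If also $\inf_k\psi_k(\zeta_k)>0$ for a weakly null sequence $(\zeta_k)$, we can arrange that $z=\lambda(\zeta_k+e)$ with $|\lambda|\le A$ and $\|e\|\le\eta$.

**Proof.** Let $\chi_k$ be a norm preserving extension of $(f-\psi_k)|_E$, so that $\|\chi_k\|\to0$. Put $g=(1-\eta)(\psi_k+\chi_k)$. It has the required restriction to $E$. For large $k$ it satisfies $\|g\|\le1$ and $\|g-\psi_k\|\le2\eta$.

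Let $N$ be the common kernel of $\Phi\cup\{f\}$, and suppose $\|\psi_k-\psi_l\|\ge c$ for $k\ne l$. The norm of $\psi_k|_N$ is the distance from $\psi_k$ to the span of $\Phi\cup\{f\}$. Bounded subsets of this span are totally bounded, so the distance exceeds $c/3$ for all but finitely many $k$. Hence $\|g|_N\|>c/8$ for large $k$, and $z$ exists with $A=8/c$.

For the last assertion, let $\Pi$ be a bounded projection onto $N$ and put $c'=\inf_k\psi_k(\zeta_k)$. Since $I-\Pi$ has finite rank, $\|\Pi\zeta_k-\zeta_k\|\to0$. Thus $g(\Pi\zeta_k)\ge c'/4$ for large $k$. Take $z=\Pi\zeta_k/g(\Pi\zeta_k)$ and $A=4(1+\sup_k\|\zeta_k\|)/c'$. ⊠

## 2. Theory and Algorithms

### 2.1. Problem and Basic Algorithm

We pose the problem of [H1] in a Banach space, without assuming that contact points exist.

**Problem 2.1.** Given a nonempty bounded convex set $C\subset X$, $\epsilon>0$ and $0<\rho<1$, find $x\in C$ with

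$$\|x\|<\epsilon\qquad\text{or}\qquad \|x\|-d(C)<\rho\|x\|.\tag{2.2}$$

⊠

The parameter $\theta$ below measures the accuracy of the contact points. If $\theta<1$, Step 3 can always be carried out. If $C$ is attaining, one may also take $\theta=1$.

**Algorithm 2.3**

*Given:* $x_0\in C$, $\epsilon>0$, $0<\rho<1$, $0<\theta\le1$.

*Step 0:* Put $i=0$ and $C_{-1}=\{x_0\}$.

*Step 1:* Stop if $\|x_i\|<\epsilon$.

*Step 2:* Choose a normal $f_i$ of $C_{i-1}$ and put $\gamma_i=\|x_i\|+\sigma(-f_i)$.

*Step 3:* Stop if $\gamma_i<\rho\|x_i\|$. Otherwise choose $y_i\in C$ with

$$\|x_i\|-f_i(y_i)\ge\theta\gamma_i.\tag{2.4}$$

*Step 4:* Choose a weakly compact convex set $C_i\subset C$ containing $x_i$ and $y_i$. Let $x_{i+1}$ be a point of least norm in $C_i$.

*Step 5:* Increase $i$ by one and return to Step 1. ⊠

In Hilbert space $f_i$ is the inner product with $x_i/\|x_i\|$, and the case $\theta=1$ is Algorithm 2.10 of [H1]. In any smooth space $f_i$ is the derivative of the norm at $x_i$. In general it is a dual solution of the subproblem in Step 4.

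Since $-\sigma(-f_i)=\inf_Cf_i\le d(C)$, we have $\|x_i\|-d(C)\le\gamma_i$. Thus the algorithm stops only at a solution of Problem 2.1. A *run* is any sequence of choices that it permits.

We say that a rule for selecting $C_i$ *has memory* if, in any infinite run, there are infinitely many $j$ such that $x_j,y_j\in C_i$ for all large $i$. The maximal rule $C_i=\mathrm{co}\{x_0,y_0,\dots,y_i\}$ has memory. So does the rule that keeps only $x_i$, $y_i$ and the earlier pairs $x_j,y_j$ for which $j$ is a power of two.

**Theorem 2.5.** Let the sets $C_i$ be selected by a rule with memory. Algorithm 2.3 terminates with a solution of Problem 2.1 in each of the following cases:

(a) $X$ satisfies (K);

(b) $X$ satisfies (S) and $C$ is attaining.

**Proof.** We use a compactness argument of the kind familiar from cutting plane methods [K1]. Suppose the run is infinite. Then $\|x_i\|$ decreases to some $r\ge\epsilon$. Let $I$ be the infinite set of indices whose points are eventually kept, and let $W$ be the closed convex hull of $\{x_j,y_j:j\in I\}$. Since $f_i\ge r$ on $C_{i-1}$ and $\|f_i\|=1$,

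$$\liminf_i f_i(w)\ge r\qquad(w\in W).\tag{2.6}$$

Step 3 gives

$$\limsup_j f_j(y_j)\le(1-\theta\rho)r.\tag{2.7}$$

(a) Let $f$ be a weak\* cluster point of $(f_j)_{j\in I}$. By (2.6), $f\ge r$ on $W$. Since $\|x_j\|\to r$, it follows that $\|f\|=1$. By (K), a subsequence of $(f_j)_{j\in I}$ converges to $f$ in norm. Along it, $f_j(y_j)\ge r-o(1)$, contrary to (2.7).

(b) Along a subsequence of $I$ we have $x_j\to x$ and $y_j\to y$ weakly, with $x,y\in W$ and $\|x\|\le r$. By (2.6), $\|x\|=r$ and $f_j(x/r)\to1$. The sequence $y-y_j$ is weakly null, but (2.6) and (2.7) give $\liminf f_j(y-y_j)\ge\theta\rho r$. This contradicts (S). ⊠

### 2.2. Selection of the Set $C_i$

Hauser's theorem needs no memory. We next show that this freedom is tied to uniform smoothness. Recall that $X$ is *uniformly smooth* if

$$\varrho(\tau)=\sup\Big\{\tfrac12\big(\|u+\tau h\|+\|u-\tau h\|\big)-1:\ \|u\|=\|h\|=1\Big\}$$

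is $o(\tau)$ as $\tau\to0$. This property passes to the $\ell_2$-sum $X\oplus_2X$.

The implication from (a) to (b) below is the standard argument of [D3] and [T1]. Stalling at an exact corner of the objective is also well known; see, for example, [N2].

**Theorem 2.8.** The following are equivalent.

(a) $X$ is uniformly smooth.

(b) For all $R,\epsilon,\rho,\theta$, the lengths of all runs on convex sets $C\subset RB_X$ have a common finite bound.

(c) Statement (b) holds for $\theta=1$, triangles $C$, and the rule $C_i=[x_i,y_i]$.

(d) In $X\oplus_2X$, every run on every bounded convex set terminates, for all $\epsilon,\rho,\theta$.

**Proof.** Assume (a). If iteration $i$ does not stop, put $h=y_i-x_i$, so that $f_i(h)\le-\theta\rho\|x_i\|$. The definition of $\varrho$ and the inequality $\|x_i-\lambda h\|\ge\|x_i\|-\lambda f_i(h)$ give

$$\|x_{i+1}\|\le\|x_i+\lambda h\|\le\|x_i\|\big(1-\lambda\theta\rho+2\varrho(2\lambda R/\epsilon)\big)\qquad(0\le\lambda\le1).$$

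For small $\lambda>0$ the last factor is a constant less than one. This proves (b), hence (c). Applied in $X\oplus_2X$, it proves (d).

Now suppose (a) fails. There is $0<c\le1$ such that, for every $0<\tau\le c/4$, some unit vectors $u,h$ satisfy $\|u+\tau h\|+\|u-\tau h\|\ge2+2c\tau$. Let $u^\pm$ be the normalization of $u\pm\tau h$, and let $g^\pm$ norm $u^\pm$. Then $g^\pm(u)\ge1-2\tau$ and $(g^+-g^-)(h)\ge2c$.

Choose $\mu$ so that $g^++g^-$ vanishes at $h-\mu u$. Then $|\mu|\le2$ and $g^+(h-\mu u)\ge c-2\tau\ge c/2$. Hence, for a suitable multiple $v$ of $h-\mu u$,

$$g^\pm(v)=\pm3,\qquad \|v\|\le R_0:=18/c,\qquad g^\mp(u^\pm)\ge1-4\tau.\tag{2.9}$$

*Failure of (c).* Take $C=\mathrm{co}\{u,-u+v,-u-v\}$, which contains $0$. Take $x_0=u$ and $\epsilon=1/2$, and put $e_i=\|x_i-u\|$.

While $e_i\le1/4$, neither stopping test is met and $f_i(u)>0$. We may therefore take $y_i=-u\pm v$ for one of the two signs, and then $g^\pm(y_i)\ge2$. Write $x_{i+1}=(1-\lambda)x_i+\lambda y_i$. Applying $g^\pm$ gives

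$$(1-\lambda)(1-2\tau-e_i)+2\lambda\le\|x_{i+1}\|\le1.$$

Thus $\lambda\le2\tau+e_i$, and $e_{i+1}\le e_i+(2+R_0)(2\tau+e_i)$. Since $e_0=0$, the run becomes arbitrarily long as $\tau\to0$.

*Failure of (d).* Let $u_n^\pm,g_n^\pm,v_n$ satisfy (2.9) with $\tau=\tau_n=c8^{-n}$, $n\ge1$. We define unit vectors $\xi_i$ and norming functionals $F_i$ in stages. In stage $n$ they have the form

$$\xi_i=(\cos\omega\;u_n^s,\ \sin\omega\;u_{n+1}^s),\qquad F_i=(\cos\omega\;g_n^s,\ \sin\omega\;g_{n+1}^s).$$

Here $\omega$ increases from $0$ to $\pi/2$ in $2^n$ equal steps, and the sign $s$ alternates. The end of one stage is the start of the next, with the roles of the two coordinates exchanged.

For a step of stage $n$ leaving $\xi_i$, put $y_i=-s(v_n,v_{n+1})$. Then

$$F_i(y_i)\le-3,\qquad F_{i+1}(y_i)\ge3,\qquad F_{i+1}(\xi_i)\ge(1-4\tau_n)\cos(\pi2^{-n-1}).$$

Put $r_0=1$, $r_{i+1}=r_iF_{i+1}(\xi_i)$ and $x_i=r_i\xi_i$. The last estimate shows that $r_i$ decreases to a positive limit. Moreover, $x_{i+1}$ has least norm in $C_i=\mathrm{co}\{x_i,y_i,x_{i+1}\}$, and $F_{i+1}$ is a normal of this set. This is an infinite run on the ball of radius $2R_0$, for $\theta=1/R_0$ and $\epsilon=\lim r_i$. ⊠

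### 2.3. Necessity of the Conditions

We now show that the hypotheses of Theorem 2.5 cannot be weakened, even for the maximal rule. Points will be chosen one at a time, in directions that the earlier normals do not see. This is the resisting oracle principle of Nemirovski and Yudin [N1]. The difficulty is that the norm is arbitrary, so we have no formula for the normals.

For use in Section 3, we treat convex and affine hulls together. Fix one of the two operations, and write $P_i$ for the corresponding hull of $p_0,\dots,p_i$.

Given $0<\kappa\le1$, a *$\kappa$-chain* is a bounded sequence $(p_j)$ with $d(P_i)\ge1$ for all $i$, together with normals $f_i$ of $P_i$, such that the numbers $G_i=d(P_i)-f_i(p_{i+1})$ satisfy

$$\inf_iG_i>0,\qquad |d(P_i)-f_i(p_j)|\le(1+\kappa)G_i\quad(j>i).\tag{2.10}$$

By the Hahn–Banach theorem, a chain in a subspace gives a chain in $X$.

Our first construction takes place in a hyperplane at distance one from the origin. This hyperplane need not contain a point of norm one. We therefore use base points of norm closer and closer to one, and arrange that each is eventually unnecessary for estimating the normals.

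**Lemma 2.11.** Let $\|f\|=1$, and let $U\subset2B_X$ be a set on which $f=1$, with $\inf_{u\in U}\|u\|=1$. Suppose a separated sequence $(\psi_k)\subset B_{X^*}$ converges to $f$ weak\* and uniformly on $U$. Then for every $0<\kappa\le1$ there is a $\kappa$-chain with

$$f_i(p_{i+1})<-2\le f_i(p_j)\qquad(j\ne i+1).\tag{2.12}$$

If $U=\{u\}$ and $\inf_k\psi_k(\zeta_k)>0$ for a weakly null sequence $(\zeta_k)$, we can also arrange that $p_j\to u$ weakly.

**Proof.** Let $A$ be given by Lemma 1.5, and put

$$M=(1+\kappa/2)^{1/2},\qquad \Gamma=\frac{2M}{M-1},\qquad L=4+A,\qquad \Lambda=\frac{24\Gamma^2L}{\kappa}.$$

*The coefficients.* Regard $z_0,z_1,\dots$ for now as symbols, and write $v_j=z_j-Mz_{j-1}$. We define combinations $w_j$, positive numbers $a_j,b_j$, and a set $T$ of indices. Start with $w_0=z_0/\Lambda$, $a_0=\Lambda$ and $0\in T$. For $j\ge1$ there are three cases:

$$\begin{array}{llll}
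\text{(i)}& j-1\in T: & w_j=v_j, & b_j=1;\\[2pt]
\text{(ii)}& j-1\notin T,\ a_{j-1}>\Gamma b_{j-1}: & w_j=v_j-M^2v_{j-1}, & b_j=1+M^2b_{j-1};\\[2pt]
\text{(iii)}& j-1\notin T,\ a_{j-1}\le\Gamma b_{j-1}: & w_j=z_j/\Gamma-M^2v_{j-1}, & a_j=\Gamma(1+M^2b_{j-1}).
\end{array}\tag{2.13}$$

In cases (i) and (ii), set $a_j=b_j+Ma_{j-1}$ and leave $j$ out of $T$. In case (iii), put $j$ in $T$.

In case (ii) we have $a_j/b_j\le1+M^{-1}a_{j-1}/b_{j-1}$. This recursion is a contraction with fixed point $\Gamma/2$, so case (ii) cannot persist. Thus $T$ is infinite. In every case $a_j\ge Ma_{j-1}$, whence

$$\sum_{k\le i}a_k\le\Gamma a_i/2.\tag{2.14}$$

The relations (2.13) can be inverted. In the three cases they read

$$v_j=w_j,\qquad v_j=w_j+M^2v_{j-1},\qquad z_j=\Gamma(w_j+M^2v_{j-1}),$$

and in the first two cases we also use $z_j=v_j+Mz_{j-1}$. Hence $z_i$ is a nonnegative combination of $w_0,\dots,w_i$ with coefficient sum $a_i$. For $i\notin T$, the same is true of $v_i$, with coefficient sum $b_i$.

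Let $m(i)$ be the least index that occurs in these combinations. If $n<n'$ are consecutive elements of $T$ and $i\ge n'$, then $m(i)>n$. Therefore $m(i)\to\infty$.

*The points.* Choose $u_j\in U$ with

$$\|u_j\|\le1+\frac{\Lambda}{4\Gamma a_i}\qquad\text{for every $i$ with }m(i)\le j.\tag{2.15}$$

For each $j$ these are finitely many conditions. Put $\eta_j=2^{-j}/(24a_j)$.

Successively for $j=0,1,\dots$, obtain $g_j,z_j$ from Lemma 1.5 with $\eta=\eta_j$ and

$$E=\mathrm{span}\{u_0,\dots,u_j,z_0,\dots,z_{j-1}\},\qquad \Phi=\{g_l,f_l:l<j\}.$$

Take the index $k$ in that lemma larger than its previous value, and so large that $|\psi_k-1|\le\eta_j$ on $U$. Set

$$p_j=u_j+\Lambda w_j,$$

and let $f_j$ be any normal of $P_j$. A normal exists because $f=1$ on $P_j$, so that $d(P_j)\ge1$. The sequence $(p_j)$ is bounded.

With $\omega_{kj}=g_k(u_j)-(1-\eta_k)$, these choices give

$$g_k(z_j)=\delta_{kj},\qquad f_i(z_j)=0\ \ (j>i),\qquad |\omega_{kj}|\le6\eta_k,\qquad \omega_{kj}=0\ \ (j\le k).\tag{2.16}$$

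*A lower bound for $d(P_i)$.* Define a linear functional $h$ on the span of the $z_j$, with values $\alpha_j=h(z_j)$, by the recursion

$$h(w_j)=1-\Lambda^{-1}\sum_{k<j}\alpha_k\omega_{kj}.$$

We claim that $0\le h(w_j)\le2$ and $0\le\alpha_j\le2a_j$. If this holds for smaller indices, the sum above has absolute value at most $\sum_k12a_k\eta_k\le1$. This gives the first bound. The second follows from the nonnegative representation of $z_j$.

Put $h_i=\sum_{k\le i}\alpha_kg_k$ and $s_i=\sum_{k\le i}\alpha_k$. Then $\|h_i\|\le s_i\le\Gamma a_i$ by (2.14). For every $j\le i$, (2.16) gives

$$h_i(p_j)=\sum_{k\le i}\alpha_k(1-\eta_k)+\sum_{k<j}\alpha_k\omega_{kj}+\Lambda h(w_j)=s_i-\sum_{k\le i}\alpha_k\eta_k+\Lambda.$$

This value is independent of $j$ and is at least $s_i+\Lambda/2$. For either kind of hull it follows that

$$d(P_i)\ge1+\frac{\Lambda}{2\Gamma a_i}.\tag{2.17}$$

*The normals.* For $m(i)\le j\le i$, (2.15) and (2.17) give

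$$f_i(w_j)\ge\frac{d(P_i)-\|u_j\|}{\Lambda}\ge\frac1{4\Gamma a_i}.$$

The nonnegative representations now yield

$$f_i(z_i)\ge\frac1{4\Gamma},\qquad\text{and}\qquad f_i(v_i)\ge\frac{b_i}{4\Gamma a_i}\ \text{ if }i\notin T.\tag{2.18}$$

Put $D_i=-\Lambda f_i(w_{i+1})$. If $i+1$ falls under (i) or (ii), then $D_i\ge\Lambda Mf_i(z_i)$. If it falls under (iii), then $D_i=\Lambda M^2f_i(v_i)$ and $a_i\le\Gamma b_i$. In all cases, by (2.18),

$$D_i\ge\frac{\Lambda}{4\Gamma^2}=\frac{6L}{\kappa}\ge24.$$

For $j\ge i+2$, the number $f_i(w_j)$ vanishes unless $j=i+2$ and $i+1\notin T$. In that case it equals $M^3f_i(z_i)$. Hence

$$0\le\Lambda f_i(w_j)\le M^2D_i\qquad(j\ge i+2).$$

Since $\|u_j\|\le2$, and $f_i(p_j)\ge1$ for $j\le i$, we obtain (2.12).

Next, $d(P_i)\le\|p_0\|\le2+A$, so $|d(P_i)-f_i(u_j)|\le L$. Thus $G_i\ge D_i-L\ge5L$. For $j\ge i+2$,

$$|d(P_i)-f_i(p_j)|\le(1+\kappa/2)D_i+L\le(1+\kappa)(D_i-L).$$

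This proves (2.10).

Under the last hypothesis of the lemma, choose each $z_j$ in the special form provided by Lemma 1.5. Then $(z_j)$ is weakly null, hence so is $(w_j)$, and $p_j\to u$ weakly. ⊠

A failure of (K) does not directly provide the uniform convergence required in Lemma 2.11. We therefore make a second construction. Either it produces a chain, or its own normals provide that uniform convergence.

**Lemma 2.19.** If $X$ fails (K), it contains a $\kappa$-chain for every $0<\kappa\le1$.

**Proof.** By Lemma 1.4, we may assume that $X$ is separable and that a separated sequence in $B_{X^*}$ converges weak\* to a functional $f$ of norm one. Let $A$ be given by Lemma 1.5. Put $H=\{f=1\}$, and choose $u_n\in H$ with $\|u_n\|\to1$.

We construct points $p_i\in H$, normals $f_i$ of $P_i$, and numbers $\beta_i\le1$. Writing $d_i=d(P_i)-1$, we require $d_i>0$, $\|p_i\|\le1+2^{-i}$, and

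$$|f_k(p_{i+1})-\beta_k|\le\kappa d_i/3,\qquad \|f_{i+1}-f_k\|\ge\frac1{4A}\qquad(k\le i).\tag{2.20}$$

Start with any $p_0\in H$ such that $1<\|p_0\|\le2$, and any normal $f_0$.

*The inductive step.* Suppose the points and normals up to index $i$ have been chosen. Pass to a further subsequence of $(u_n)$ along which $f_i(u_n)$ converges, and call the limit $\beta_i$. Put $\lambda_0=d_i/8$, and choose $\Delta>0$ with

$$\Delta\le\lambda_0^2d_i/2,\qquad \Delta/4+A\Delta/\lambda_0^3\le2^{-i-1}.$$

Choose a term $u$ of the subsequence with $\|u\|\le1+\Delta/4$ and $|f_k(u)-\beta_k|\le\kappa d_i/3$ for all $k\le i$.

For convex hulls put $Q_\lambda=(1-\lambda)P_i+\lambda u$, where $0\le\lambda\le1$. For affine hulls put $Q_\lambda=P_i+\lambda(u-p_0)$, where $\lambda\in\mathbf R$. In both cases $Q_\lambda\subset H$, and the set $\{(\lambda,q):q\in Q_\lambda\}$ is convex. The function

$$\varphi(\lambda)=d(Q_\lambda)-1$$

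is therefore nonnegative and convex. It is also 4-Lipschitz, with $\varphi(0)=d_i$ and $\varphi(1)\le\Delta/4$. In particular, $\lambda_0^2\varphi(\lambda_0)\ge\Delta$.

Let $\lambda_1$ be the largest $\lambda\in[\lambda_0,1]$ with $\lambda^2\varphi(\lambda)\ge\Delta$. Then $\lambda_1<1$ and $s:=\varphi(\lambda_1)=\Delta/\lambda_1^2$. For $\lambda_2=\min\{2\lambda_1,1\}$ we have $\varphi(\lambda_2)\le s/4$. By convexity, $\varphi(\lambda)\ge s$ for all $\lambda\le\lambda_1$; in particular $s\le d_i\le1$.

Let $h$ be a normal of the convex set $\bigcup_{\lambda\le\lambda_1}Q_\lambda$, so that $h\ge1+s$ on this set. Obtain $g,z$ from Lemma 1.5 with

$$E=\mathrm{span}\{p_0,\dots,p_i,u\},\qquad \Phi=\{h,f_0,\dots,f_i\},\qquad \eta=s/4.$$

Put $t=s/\lambda_1$ and $p_{i+1}=u+tz$. Since $t\le\Delta/\lambda_0^3$, we have $\|p_{i+1}\|\le1+2^{-i-1}$. The first inequality in (2.20) holds because $f_k(z)=0$.

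The points of $P_{i+1}$ are those of the form $q+\lambda tz$ with $q\in Q_\lambda$. At such a point, $h\ge1+s$ if $\lambda\le\lambda_1$, while $g=1-s/4+\lambda t\ge1+3s/4$ if $\lambda\ge\lambda_1$. Hence $d_{i+1}\ge3s/4>0$.

Let $f_{i+1}$ be any normal of $P_{i+1}$. Choose $q\in Q_{\lambda_2}$ with $\|q\|\le1+s/4$. Then

$$1+3s/4\le f_{i+1}(q+\lambda_2tz)\le1+s/4+\lambda_2t\,f_{i+1}(z).$$

Since $\lambda_2t\le2s$, we get $f_{i+1}(z)\ge1/4$. This gives the second inequality in (2.20) and completes the induction.

The numbers $d_i$ decrease to zero, so $f_i(p_j)\to\beta_i$ as $j\to\infty$. Put $G_i'=d(P_i)-\beta_i$, and note that $G_i'\ge d_i>0$. There are two cases.

*Case 1: $\inf_iG_i'>0$.* By (2.20), for every $j>i$,

$$(1-\kappa/3)G_i'\le d(P_i)-f_i(p_j)\le(1+\kappa/3)G_i'.$$

Since $1+\kappa/3\le(1+\kappa)(1-\kappa/3)$, the sequence $(p_j)$ is a $\kappa$-chain.

*Case 2: $\inf_iG_i'=0$.* Along a subsequence, $\beta_i\to1$ and $f_i$ converges weak\* to some $f'$. We have $f'(p_j)\ge1$ for every $j$. As $\|p_j\|\to1$, it follows that $\|f'\|=1$ and $f'(p_j)\to1$.

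Put $u_j'=p_j/f'(p_j)$. Then $\|u_j'\|\le2$ and $\|u_j'\|\to1$. With $i$ restricted to the subsequence,

$$\lim_if_i(u_j')=f'(u_j')=1,\qquad \lim_jf_i(u_j')=\beta_i.$$

Choose indices $i_1<j_1<i_2<j_2<\cdots$ alternately. Choose $i_k$ so that $|\beta_{i_k}-1|<1/k$ and $|f_{i_k}(u_{j_l}')-1|<1/k$ for $l<k$. Then choose $j_k$ so that $|f_{i_l}(u_{j_k}')-1|<1/l$ for $l\le k$.

The sequence $(f_{i_k})$ is separated by (2.20). It converges to $f'$ weak\* and uniformly on $U=\{u_{j_l}':l\ge1\}$. Lemma 2.11 now provides a $\kappa$-chain. ⊠

We can now prove the two main results.

**Theorem 2.21.** Fix $0<\theta<1$. The following are equivalent.

(a) $X$ satisfies (K).

(b) For every bounded convex $C$ and all $x_0,\epsilon,\rho$, every run of Algorithm 2.3 under a rule with memory terminates.

(c) Statement (b) holds for the maximal rule.

If (K) fails, then for some closed bounded convex $C$ and some $\epsilon,\rho$ there is an infinite run with maximal $C_i$ in which no iterate satisfies (2.2).

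**Proof.** Theorem 2.5 shows that (a) implies (b), and (b) contains (c). It remains to prove the last assertion.

Choose $0<\kappa\le1$ with $\theta(1+2\kappa)\le1$. Take a $\kappa$-chain for convex hulls from Lemma 2.19. Put $G=\inf_iG_i$ and $r=\lim_id(P_i)\ge1$, and let $C$ be the closure of $\mathrm{co}\{p_j:j\ge0\}+\kappa GB_X$. Then $d(C)<r$. Take $\epsilon=1$ and $0<\rho<1-d(C)/r$. No point of norm at least $r$ satisfies (2.2).

Start at $x_0=p_0$, and suppose that $C_{i-1}=P_i$. Then $\|x_i\|=d(P_i)\ge r$, so the algorithm cannot stop. For the normal $f_i$, (2.10) gives

$$\gamma_i\le(1+\kappa)G_i+\kappa G\le(1+2\kappa)G_i.$$

Thus $y_i=p_{i+1}$ satisfies (2.4), and this choice gives $C_i=P_{i+1}$. ⊠

For the sets of Hauser's theorem, the exact condition is (S).

**Theorem 2.22.** Fix $0<\theta\le1$. The following are equivalent.

(a) $X$ satisfies (S).

(b) For every attaining $C$ and all $x_0,\epsilon,\rho$, every run of Algorithm 2.3 under a rule with memory terminates.

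(c) Statement (b) holds for the maximal rule.

If (S) fails, there are a weakly compact convex set $C$ containing $0$ and an infinite run with maximal $C_i$ in which $\|x_i\|\ge1$ for all $i$. Its contact points are exact and unique, and it is a run for every $\epsilon\le1$ and every $\rho$.

**Proof.** Again only the last assertion needs proof. Take a unit vector $u$, functionals $\psi_k\in B_{X^*}$ and a weakly null sequence $(\zeta_k)$ with $\psi_k(u)\to1$ and $\inf_k\psi_k(\zeta_k)>0$. Restrict to the closed span of $u$ and the $\zeta_k$.

No subsequence of $(\psi_k)$ converges in norm, since along such a subsequence $\psi_k(\zeta_k)$ would tend to zero. We may therefore assume that $(\psi_k)$ is separated and converges weak\* to some $f$. Then $\|f\|=f(u)=1$.

Apply Lemma 2.11 to convex hulls, with $U=\{u\}$ and $\kappa=1$. Since $p_j\to u$ weakly, the closed convex hull $C$ of $\{0,p_0,p_1,\dots\}$ is weakly compact. By (2.12), $p_{i+1}$ is the unique minimizer of $f_i$ on $C$. The choices $x_0=p_0$ and $y_i=p_{i+1}$ give $\|x_i\|=d(P_i)\ge1$ and $\gamma_i>\|x_i\|$, so neither stopping test is ever met. ⊠

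## 3. Examples and Applications

### 3.1. Particular Spaces

Every finite dimensional normed space satisfies (K). So does $c_0$, because coordinatewise convergence on the unit sphere of $\ell_1$ implies norm convergence. Thus neither smoothness nor reflexivity is needed for termination under a rule with memory.

For a smooth reflexive space, (K) is equivalent to Fréchet differentiability of the norm. This follows from Šmulian's criterion [M2]: the norm is Fréchet differentiable at a unit vector $u$ exactly when every sequence $\psi_k\in B_{X^*}$ with $\psi_k(u)\to1$ converges in norm.

The space $\ell_1$ satisfies (S), since its weakly null sequences converge in norm. It fails (K), since the vectors $(1,\dots,1,0,0,\dots)\in\ell_\infty$ converge weak\*, but not in norm, to the constant sequence $1$. In $\ell_1$, therefore, the hypothesis that contact points exist cannot be dropped.

The space $\mathbf R\oplus_1\ell_2$ fails (S): take $u=(1,0)$ and $\zeta_k=(0,e_k)$ in (1.3), with $(e_k)$ orthonormal. Hence Hauser's theorem can fail for an equivalent norm on Hilbert space, even when every point is kept. The space $L_1[0,1]$ also fails (S), as one sees by taking $u$ supported on one half of the interval and Rademacher functions on the other half.

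### 3.2. Application: Greedy Approximation

A *dictionary* is a symmetric set $\mathcal D$ of unit vectors whose span is dense in $X$. The weak Chebyshev greedy algorithm [T1] is the analogue of the maximal rule for linear spans.

**Algorithm 3.1**

*Given:* $x\in X$, a dictionary $\mathcal D$, $0<t<1$.

*Step 0:* Put $i=0$ and $V_0=\{0\}$.

*Step 1:* Let $x_i$ be a point of least norm in $x+V_i$. Stop if $x_i=0$.

*Step 2:* Choose a normal $f_i$ of $x+V_i$, and choose $\phi_i\in\mathcal D$ with $f_i(\phi_i)\ge t\sup_{\mathcal D}f_i$.

*Step 3:* Put $V_{i+1}=V_i+\mathbf R\phi_i$, increase $i$ by one, and return to Step 1. ⊠

A normal of $x+V_i$ is a functional that norms $x_i$ and vanishes on $V_i$. In a smooth space the second requirement is automatic. A run *converges* if it stops or if $\|x_i\|\to0$.

**Theorem 3.2.** Fix $0<t<1$. Every run of Algorithm 3.1 converges, for every $x$ and every dictionary, if and only if $X$ satisfies (K). If Step 2 may instead use any functional that norms $x_i$, the necessary and sufficient condition is that $X$ be smooth and satisfy (K).

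**Proof.** Assume (K), and suppose that $\|x_i\|\to r>0$. A weak\* cluster point $f$ of $(f_i)$ vanishes on every $V_j$ and satisfies $f(x_j)=f(x)=r$. Hence $\|f\|=1$, and a subsequence of $(f_i)$ converges to $f$ in norm. Along this subsequence,

$$t\sup_{\mathcal D}f_i\le(f_i-f)(\phi_i)\to0.$$

So $f$ vanishes on $\mathcal D$, which is impossible.

Suppose that (K) fails. Choose $0<\kappa\le1$ with $t(1+\kappa)<1$, and take a $\kappa$-chain for affine hulls from Lemma 2.19. Put

$$e_j=p_0-p_j,\qquad e=e_1/\|e_1\|,\qquad W=\{e_j:j\ge2\}\cup(\inf_iG_i)B_X.$$

Let $R$ bound the norms of the points of $W$. For $0<\tau<1/R$, the set

$$\mathcal D=\Big\{\pm\frac{e+\tau w}{\|e+\tau w\|}:\ w\in W\Big\}\tag{3.3}$$

is a dictionary containing $e$. Take $x=p_0$. Since $f_0(e)>0$, the choice $\phi_0=e$ is permitted when $\tau$ is small.

Suppose that $i\ge1$ and $V_i=\mathrm{span}\{e_1,\dots,e_i\}$, so that $x+V_i=P_i$. Then $f_i$ vanishes on $V_i$, and (2.10) gives

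$$\sup_{\mathcal D}f_i\le\frac{\tau(1+\kappa)G_i}{1-\tau R},\qquad f_i\Big(\frac{e+\tau e_{i+1}}{\|e+\tau e_{i+1}\|}\Big)\ge\frac{\tau G_i}{1+\tau R}.$$

For $\tau$ small, independently of $i$, the displayed element is a permitted choice of $\phi_i$. It gives $V_{i+1}=\mathrm{span}\{e_1,\dots,e_{i+1}\}$. In the resulting run, $\|x_i\|=d(P_i)\ge1$ for every $i$.

For the last assertion, it remains to consider a space that is not smooth. Let distinct functionals $f,g$ norm a unit vector $u$, and choose a unit vector $e$ with $g(e)=0<f(e)$. Use (3.3) with $W=B_X$ and small $\tau$, and take $x=u$. Since $u$ has least norm in $u+\mathbf Re$, the modified algorithm may choose $x_i=u$, $f_i=f$ and $\phi_i=e$ forever. ⊠

### 3.3. Conclusion

When the proximity algorithm keeps all its points, termination is governed by (S) on attaining sets and by (K) on arbitrary bounded convex sets. Under either condition it is enough to keep a sparse infinite subsequence of the iterates and their contact points.

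For unrestricted $C_i$, uniform smoothness is equivalent both to a uniform iteration bound in $X$ and to termination in $X\oplus_2X$. We have not characterized termination for unrestricted $C_i$ in the single space $X$ when no uniform bound is required. The necessity part of Theorem 3.2 also leaves out the endpoint $t=1$, where a greedy element need not exist.
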